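\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\RW}{\mathrm{RW}}
\newcommand{\rg}{\mathrm{rg}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Externally Valid Policies\\ and the Value of Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study treatment choice when the target population may lie anywhere in a Wasserstein neighborhood of the experimental population. Adjaho and Christensen characterize the worst-case welfare of a given deterministic policy with two treatments. We first solve their max-min problem over all deterministic policies and over all randomized policies. With binary outcomes, the randomized solution is point identified. We then determine how far randomization can improve the welfare guarantee. If the best randomized policy falls short of first-best welfare by a small amount $L$, then the best deterministic policy falls short by at most $\sqrt{2\,\E|Y_1-Y_0|\,L}$, and the constant is sharp. With $K\ge3$ treatments the sharp order is $K^{1/6}L^{1/3}$ for Euclidean norms and $K^{1/3}L^{1/3}$ for general norms. A sharp cube-root bound also governs the cost of unobserved heterogeneity. None of these bounds depends on the number of characteristics.
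\end{abstract}

\section{Introduction}

Personalized treatment policies are often designed in one population and used in another. Standard methods \citep{Manski2004,KT2018} maximize welfare in the population that generated the data, and their guarantees need not survive the move. \cite{AC}, henceforth AC, address this by ranking policies according to their worst performance over a Wasserstein neighborhood of the experimental population.

To fix ideas, let $P$ be the experimental distribution of characteristics $X$ and potential outcomes $(Y_0,Y_1)$, and let $\tau(X)\in\{0,1\}$ be a policy. The main result of AC, their Proposition~4.1, concerns neighborhoods of radius $\eps$ in which both outcomes and characteristics shift. It shows that worst-case, or \emph{robust}, welfare is
\begin{equation}\label{eq:AC}
 \RW(\tau;P)=\sup_{\eta\ge1}\E_P\big[\min\{Y_0+\eta h_0(X;\tau),\,Y_1+\eta h_1(X;\tau)\}\big]-\eta\eps ,
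\end{equation}
where $h_k(x;\tau)$ is the distance from $x$ to the region assigned treatment $k$. From (\ref{eq:AC}), AC deduce that unobserved heterogeneity in $\Delta=Y_1-Y_0$ lowers robust welfare, and that the criterion is only partially identified even in an experiment.

Formula (\ref{eq:AC}) evaluates one deterministic policy at a time. It does not say which policy is best, whether a policy that assigns treatment by lottery could do better, or how large the effect of heterogeneity can be. We answer these three questions.

Section~\ref{sec:rw} extends (\ref{eq:AC}) to randomized policies with any number $K$ of treatments. This step is a routine use of duality.

Section~\ref{sec:opt} solves the max-min problem for two treatments, assuming only first moments. Proposition~\ref{prop:solve} gives the optimal value and an optimal policy, both with and without randomization, in terms of a transport problem between those who gain from treatment and those who lose. Proposition~\ref{prop:id} shows that with binary outcomes the randomized solution depends only on conditional means, so the identification problem disappears. It also shows that two treatments and two outcome values is the only case in which identification always holds.

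Section~\ref{sec:value} contains our main results. Let $L_D$ and $L_R$ be the amounts by which the best deterministic and randomized guarantees fall short of first-best welfare under $P$. We prove that
\begin{align}
 L_D&\le\max\Big\{\sqrt{2\,\E_P|\Delta|\,L_R},\ 4L_R\Big\} &&\text{if }K=2,\label{eq:intro2}\\
 L_D&\le\eps+L_R+12\,(\kappa\sigma^2L_R)^{1/3} &&\text{if }K\ge3.\label{eq:intro3}
\end{align}
Here $\sigma^2$ is the mean squared range of an individual's potential outcomes, and $\kappa$ is $\sqrt K$ for Euclidean norms and $K$ for general norms. The constant $2$, both exponents, and both rates of growth in $K$ are sharp. Large gains are not confined to extreme examples. In a broad class of regular populations with two treatments, every policy covered by (\ref{eq:AC}) loses at least order $\eps^{1/2}$, while a simple randomized policy loses $O(\eps^{2/3})$. The argument behind (\ref{eq:intro3}) also gives a sharp bound on the cost of unobserved heterogeneity.

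\paragraph{Related Literature.}
The closest work is AC, whose neighborhoods we use unchanged. \cite{Kido2022} and \cite{FPX2023} study treatment choice over other Wasserstein sets. \cite{Luong2026} and \cite{Mandal2026} are recent statistical analyses for factored transport sets and $f$-divergence sets. It is well known that randomization can help under ambiguity \citep{Manski2009,DKW2019}. We are not aware of earlier bounds of the form (\ref{eq:intro2}) or (\ref{eq:intro3}).

Proposition~\ref{prop:solve} adapts ideas from adversarial classification. \cite{BCM2019} and \cite{PydiJog2020} express the optimal error under attacks of fixed radius as a transport problem. \cite{GJK2023} and \cite{GG2025} treat randomized classifiers with general costs and losses. See also \cite{XGX2021} on Wasserstein-robust tests and \cite{ChenXie2025} on unrestricted Wasserstein-robust classifiers. In our problem individuals have stakes of different sizes, and outcomes can shift as well. For two labels and attacks of fixed radius, thresholding shows that randomization has no value \citep{Gnecco2023}. We prove (\ref{eq:intro2}) by thresholding too, in the manner of Cheeger's inequality, but the conclusion differs because nature can concentrate its budget.

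The proof of (\ref{eq:intro3}) combines three known devices: averaging over a random linear objective, as in the Steiner point and the perturbed leader \citep{KV2005,Sellke2020}; the regularization of \cite{LasryLions1986}; and the rounding scheme of \cite{KleinbergTardos2002}. A rounding loss linear in the number of labels also appears in hypergraph labeling \citep{MV2015}.

\section{Robust Welfare}\label{sec:rw}

\subsection{Definition}

Characteristics take values in a closed convex set $\X\subseteq\R^d$ with a norm $\|\cdot\|$. This is the set of conceivable values, and it may be larger than the support of $X$. There are $K\ge2$ treatments, with potential outcomes $Y=(Y_0,\dots,Y_{K-1})\in\R^K$. We assume throughout that $(X,Y)$ has finite first moments under $P$.

A \emph{policy} is a Borel map $\pi$ from $\X$ to the probability simplex in $\R^K$. An individual with characteristics $x$ receives treatment $k$ with probability $\pi_k(x)$. Nature knows $\pi$ but does not see the draws. A policy is \emph{deterministic} if its values are vertices of the simplex, and we then write $\tau$. When $K=2$ we identify $\pi$ with the scalar $\pi_1$.

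Let $d_W$ be the Wasserstein distance of order one for the metric $\|y-\tilde y\|_1+\|x-\tilde x\|$. For $\eps>0$, define
\[
 \W(\pi;Q)=\E_Q[Y\cdot\pi(X)],\qquad \RW(\pi;P)=\inf_{Q:\,d_W(P,Q)\le\eps}\W(\pi;Q).
\]
Let $V_D(P)$ be the supremum of $\RW(\cdot\,;P)$ over deterministic policies and $V_R(P)$ its supremum over all policies.

\subsection{Robust Criterion}

Let $m(\pi)=\sup_{x,k}\pi_k(x)$ be the largest probability that $\pi$ uses.

\begin{proposition}\label{prop:rw}
For any policy $\pi$,
\begin{equation}\label{eq:rw}
 \RW(\pi;P)=\sup_{\eta\ge m(\pi)}\E_P\Big[\inf_{z\in\X}\big\{Y\cdot\pi(z)+\eta\|X-z\|\big\}\Big]-\eta\eps .
\end{equation}
\end{proposition}

A deterministic policy has $m(\tau)=1$, and splitting the infimum by treatment region returns (\ref{eq:AC}). Randomization helps in two ways. It spreads exposure to outcome shifts across treatments, which relaxes the constraint on $\eta$. It also lets assignment change gradually with $x$, so that nature gains little from small moves. The second effect drives the results of Section~\ref{sec:value}.

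\begin{remark}\label{rmk:bounded}\normalfont
Suppose outcomes must lie in a closed set $\Y\subset\R$ under both $P$ and $Q$. Then the optimal values become $\max\{V_D(P),\inf\Y\}$ and $\max\{V_R(P),\inf\Y\}$, and optimal policies remain optimal (see Appendix~\ref{ax:rw}). We therefore leave outcomes under $Q$ unrestricted.
\end{remark}

\section{Optimal Policies}\label{sec:opt}

In this section we first maximize robust welfare when there are two treatments. We then ask when the solution is identified.

\subsection{Solution of the Max-Min Problem}

Let $S=\X\times(0,\infty)$. For finite measures $\rho_+,\rho_-$ on $S$ and an upper semicontinuous $g:S\times S\to[0,1]$, let
\[
 T(g;\rho_+,\rho_-)=\sup_\gamma\int g\,d\gamma ,
\]
where $\gamma$ ranges over nonnegative measures on $S\times S$ with marginals at most $\rho_+$ and $\rho_-$. Call Borel functions $u,v:S\to[0,\infty)$ \emph{potentials} for $g$ if $u(x,a)+v(x',b)\ge g((x,a),(x',b))$ everywhere. By Kantorovich duality (Lemma~\ref{lem:kant}), $T$ is the minimum of $\int u\,d\rho_++\int v\,d\rho_-$ over potentials.

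We describe gains and losses from treatment by the measures $\lambda_\pm$ and $\nu_\pm$ on $S$ with
\[
 \int f\,d\lambda_\pm=\E_P\Big[\I[\pm\Delta>0]\int_0^{|\Delta|}f(X,a)\,da\Big],\qquad
 \int f\,d\nu_\pm=\E_P\big[\I[\pm\Delta>0]\,|\Delta|\,f(X,|\Delta|)\big].
\]
Finally, let $\alpha_\eta=(1-\eta)_+$ and
\[
 g^D_\eta=\I\big[\eta\|x-x'\|\le a+b\big],\qquad
 g^R_\eta=\Big(1-2\alpha_\eta-\frac{\eta\|x-x'\|}{\max\{a,b\}}\Big)_+ .
\]

\begin{proposition}\label{prop:solve}
Suppose that $K=2$.
\begin{enumerate}[leftmargin=*]
\item The best deterministic guarantee is
\[
 V_D(P)=\E_P[\max\{Y_0,Y_1\}]-\min_{\eta\ge1}\big\{\eta\eps+T(g^D_\eta;\lambda_+,\lambda_-)\big\}.
\]
Let $\eta$ be a minimizer and $(u,v)$ optimal potentials. For almost every $s\in(0,1)$, this value is attained by treating exactly those in
\[
 C_s=\{z\in\X:\eta\|z-x\|<a\text{ for some }(x,a)\text{ with }u(x,a)<s\}.
\]
\item The best guarantee over all policies is
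\[
 V_R(P)=\E_P[\max\{Y_0,Y_1\}]-\min_{\eta\ge1/2}\big\{\eta\eps+\alpha_\eta\E_P|\Delta|+T(g^R_\eta;\nu_+,\nu_-)\big\}.
\]
If $\eta$ is a minimizer and $(u,v)$ are optimal potentials, this value is attained by
\begin{equation}\label{eq:pistar}
 \pi(z)=\alpha_\eta+\sup_{(x,a)\in S}\Big(1-2\alpha_\eta-u(x,a)-\frac{\eta\|z-x\|}{a}\Big)_+ .
\end{equation}
\end{enumerate}
\end{proposition}

For intuition, suppose nature pays $\eta$ per unit of distance. A deterministic policy secures a gain of $a$ at $x$ only if it treats the ball of radius $a/\eta$ around $x$. It averts a loss of $b$ at $x'$ only if it leaves the ball of radius $b/\eta$ around $x'$ untreated. These demands conflict when the balls overlap. Part~1 says that the welfare forgone is exactly the size of the largest matching of conflicting demands, even though the set of deterministic policies is not convex.

Against a randomized policy, nature must bring a unit of gain and a unit of loss to the same point. These units are carried by masses $1/a$ and $1/b$ of individuals, and nature moves the smaller mass. This explains the denominator of $g^R_\eta$.

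\paragraph{Empirical Implementation.}
Suppose $P$ is uniform on $n$ points. Adding $\alpha_\eta$ to the potentials turns the minimization in part~2 into a linear program in $n+1$ variables:
\begin{equation}\label{eq:lp}
\begin{aligned}
 \min_{\eta\ge1/2,\;w\ge0}\ \eta\eps+\frac1n\sum_{i=1}^n|\Delta_i|w_i\quad\text{subject to}\quad
 &w_i\ge1-\eta\quad\text{for all }i,\\[-6pt]
 &w_i+w_j+\frac{\eta\|X_i-X_j\|}{\max\{|\Delta_i|,|\Delta_j|\}}\ge1\quad\text{if }\Delta_i>0>\Delta_j .
\end{aligned}
\end{equation}
The policy is (\ref{eq:pistar}) with the supremum taken over sample points with $\Delta_i>0$, and with $w_i-\alpha_\eta$ in place of $u$.

\begin{remark}\label{rmk:consistent}\normalfont
Let $(X_i,\Delta_i)_{i\le n}$ be a random sample from $P$, and suppose imputed effects satisfy $n^{-1}\sum_i|\hat\Delta_i-\Delta_i|\to_p0$, as in AC. Then the policy $\hat\pi$ computed from (\ref{eq:lp}) with $\hat\Delta_i$ satisfies $\RW(\hat\pi;P)\to_pV_R(P)$. This requires neither bounded characteristics nor a complexity condition (see Appendix~\ref{ax:opt}).
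\end{remark}

\subsection{Identification}

An experiment reveals the distribution of $(X,Y_k)$ for each $k$. Call two populations \emph{observationally equivalent} if these distributions agree. Write $\mathrm{Lip}(\pi)$ for the Lipschitz constant of $\pi$.

\begin{proposition}\label{prop:id}
Let $\Y$ be the set of possible outcomes in the experimental population.
\begin{enumerate}[leftmargin=*]
\item Suppose that $K=2$ and that $\Y$ consists of two points at distance $B$. Then
\begin{equation}\label{eq:binary}
 V_R(P)=\max_\pi\Big\{\W(\pi;P)-\eps\max\{m(\pi),\,B\,\mathrm{Lip}(\pi)\}\Big\}.
\end{equation}
Every maximizer of (\ref{eq:binary}) maximizes $\RW(\cdot\,;P')$ for every $P'$ that is observationally equivalent to $P$.
\item Suppose that $K=2$ and $|\Y|\ge3$, or that $K\ge3$ and $|\Y|\ge2$. Then for some interval $\X$ and some $\eps>0$, there are observationally equivalent populations with different values of $V_R$ and no common optimal policy.
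\end{enumerate}
\end{proposition}

It is standard that a Lipschitz penalty bounds the effect of Wasserstein shifts \citep{MEK2018}. The content of part~1 is that this bound is exact at the optimum. With binary outcomes, a single identified policy therefore does at least as well as every deterministic policy, whatever the dependence between $Y_0$ and $Y_1$. In contrast, $V_D$ is not identified even with binary outcomes (Remark~\ref{rmk:det}).

\section{The Value of Randomization}\label{sec:value}

We now compare the two guarantees. Let $\W^*(P)=\E_P[\max_k\E_P[Y_k|X]]$ be first-best welfare in the absence of shifts, and define the \emph{shortfalls}
\[
 L_D(P)=\W^*(P)-V_D(P),\qquad L_R(P)=\W^*(P)-V_R(P).
\]
Clearly $L_R\le L_D$. We ask how much larger $L_D$ can be.

\subsection{Two Treatments}

\begin{proposition}\label{prop:two}
Suppose that $K=2$.
\begin{enumerate}[leftmargin=*]
\item For every $P$, every norm and every $\eps>0$,
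\[
 L_D(P)\le\max\Big\{\sqrt{2\,\E_P|\Delta|\,L_R(P)},\ 4L_R(P)\Big\}.
\]
\item For every $\eps\le1/32$ there is a population on $\X=[0,1]$, with outcomes in $\{0,1\}$ and $\E_P|\Delta|=1$, such that
\[
 L_R(P)\le\eps,\qquad L_D(P)\ge\sqrt{2\eps\,\big(1-\sqrt{8\eps}\big)} .
\]
\end{enumerate}
\end{proposition}

Letting $\eps\to0$ in part~2 shows that neither the square root nor the constant $2$ can be improved. The square root arises at the frontier between the treatment regions. Moving everyone within distance $t$ across the frontier costs order $t^2$. If some of them gain from treatment and others lose, nature can select among them and lower welfare by order $t$.

\begin{remark}\label{rmk:det}\normalfont
The population in part~2 is observationally equivalent to one with $L_D\le2\eps$, as the proof shows. Randomization is thus essential to Proposition~\ref{prop:id}.
\end{remark}

The population in part~2 changes with $\eps$. The next result shows that $L_D/L_R$ also diverges in fixed populations that satisfy familiar conditions. Let $\delta(x)=\E_P[\Delta|X=x]$.

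\begin{proposition}\label{prop:regular}
Suppose that $K=2$, that $\Delta$ is bounded, and that for some $c,C>0$:
\begin{enumerate}[label=(\roman*),nosep]
\item $X$ has a Lebesgue density that is at least $c$ on $\X$;
\item $\delta$ is Lipschitz, takes both signs, and satisfies $P(|\delta(X)|\le t)\le Ct$ for all $t>0$;
\item $P(\Delta\ge c\,|X)\ge c$ and $P(\Delta\le-c\,|X)\ge c$ almost surely.
\end{enumerate}
Then there are $c',C'>0$ such that for all $\eps\le1$,
\[
 L_D(P)\ge c'\eps^{1/2},\qquad L_R(P)\le C'\eps^{2/3}.
\]
The second bound is achieved by $\pi(x)=\min\{1,\eps^{-1/3}\delta(x)_+\}$.
\end{proposition}

\subsection{Many Treatments and Unobserved Heterogeneity}

Let $\bar P$ be the distribution of $(X,\E_P[Y|X])$. This is the experimental population with unobserved heterogeneity removed, and it is identified. Write $\rg(y)=\max_ky_k-\min_ky_k$ and $\sigma^2=\E_P[\rg(Y)^2]$, and set
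\[
 \kappa=\begin{cases}\sqrt K&\text{if $\|\cdot\|$ comes from an inner product},\\ K&\text{otherwise}.\end{cases}
\]
The first case covers the weighted Euclidean norms that AC recommend.

\begin{proposition}\label{prop:many}
Suppose that $\sigma<\infty$. Then for every $K\ge2$ and $\eps>0$,
\[
 L_R(\bar P)\le L_R(P)\le L_D(P)\le\eps+L_R(\bar P)+12\big(\kappa\,\sigma^2L_R(\bar P)\big)^{1/3}.
\]
\end{proposition}

This implies (\ref{eq:intro3}). The bound cannot be improved beyond its constant.

\begin{proposition}\label{prop:lower}
Fix $\eps>0$.
\begin{enumerate}[leftmargin=*]
\item For every $K\ge3$ and $p\in\{1,2\}$ there is a population on a cube with the $\ell^p$ norm such that $\sigma\le5/2$,
\[
 L_R(P)\le\eps,\qquad L_D(P)\ge\tfrac1{32}\min\big\{1,(K^{1/p}\eps)^{1/3}\big\}.
\]
\item For $K=2$ there is a population on an interval such that $\sigma\le5/2$,
\[
 L_D(\bar P)\le\eps,\qquad L_D(P)\ge\tfrac1{32}\min\{1,\eps^{1/3}\}.
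\]
\end{enumerate}
\end{proposition}

The exponent falls from $1/2$ to $1/3$ as soon as there is a third treatment. With three treatments, a lottery over two risky options can closely replicate a safe one for every individual. A randomized policy can switch abruptly between the lottery and the safe option without giving nature anything to exploit. A deterministic policy must either ignore small differences in mean outcomes or draw a frontier across which individual outcomes differ greatly.

\begin{remark}\normalfont
AC use Jensen's inequality to show that unobserved heterogeneity lowers robust welfare, which gives $L_D(\bar P)\le L_D(P)$. Proposition~\ref{prop:many} supplies the converse
\[
 L_D(P)-L_D(\bar P)\le\eps+12\big(\kappa\sigma^2L_D(\bar P)\big)^{1/3}.
\]
Part~2 of Proposition~\ref{prop:lower} shows that the cube root is sharp already in their setting of deterministic policies and two treatments.
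\end{remark}

\section{Conclusion}

With two treatments, the policy with the best welfare guarantee over a Wasserstein neighborhood can be read off from a transport problem. Allowing lotteries can reduce the shortfall from first-best welfare to the order of its square, or of its cube with more treatments, and no further. With binary outcomes, lotteries also make the optimal policy point identified. Our results concern the population problem with unrestricted policy classes. We have not studied sampling rates, including the conjecture of AC on removing first-stage error.

\appendix
\section{Proofs}

We drop $P$ from the notation where no confusion can arise. Distances to the empty set are $+\infty$.

\subsection{Proofs for Section~\ref{sec:rw}}\label{ax:rw}

We use the following case of \citet[Theorem~1]{GK2023}. Let $P$ have a finite first moment on a Polish space with metric $\varrho$, let $\Psi$ be Borel with at most linear growth, and let $\eps>0$. Then
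\begin{equation}\label{eq:GK}
 \inf_{Q:\,d_W(P,Q)\le\eps}\E_Q[\Psi]=\sup_{\eta\ge0}\E_P\Big[\inf_{\tilde z}\{\Psi(\tilde z)+\eta\varrho(Z,\tilde z)\}\Big]-\eta\eps .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rw}]
Apply (\ref{eq:GK}) to $\Psi(x,y)=y\cdot\pi(x)$. If $\eta<m(\pi)$, then $\pi_k(z)>\eta$ for some $k$ and $z$, and sending $\tilde y_k\to-\infty$ makes the inner infimum $-\infty$. If $\eta\ge m(\pi)$, then $\tilde y\cdot\pi(z)+\eta\|Y-\tilde y\|_1$ is minimized at $\tilde y=Y$ for each $z$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:bounded}]
If $\inf\Y=-\infty$, the preceding proof is unchanged. Otherwise normalize $\min\Y=0$. The restricted criterion is at least $\max\{\RW(\pi),0\}$, so it suffices to bound the optimal values from above. By (\ref{eq:GK}) on $\X\times\Y^K$, the restricted criterion is $\sup_{\eta\ge0}J(\eta)$, where
\[
 J(\eta)=\E\Big[\inf_z\Big\{\sum_k\min\{\pi_k(z),\eta\}Y_k+\eta\|X-z\|\Big\}\Big]-\eta\eps .
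\]
For a deterministic policy, $J(\eta)\le V_D$ if $\eta\ge1$, and $J(\eta)=\eta J(1)$ if $\eta<1$.

For a general policy and $\eta\ge1/K$, move the vector $(\min\{\pi_k(z),\eta\})_k$ linearly toward $(\eta,\dots,\eta)$ until its entries sum to one. This gives a policy $\pi'$ with $m(\pi')\le\eta$. Since $Y\ge0$, we get $J(\eta)\le\RW(\pi')\le V_R$. For $\eta<1/K$ we have $J(\eta)\le\eta(\sum_k\E[Y_k]-\eps)$. This is $K\eta$ times the robust welfare of the uniform lottery, so it is at most $\max\{V_R,0\}$.
\end{proof}

We record a form of (\ref{eq:rw}) for later use. Let
\[
 \ell_{\pi,\eta}(x,y)=\sup_{z\in\X}\big\{y\cdot(\pi(x)-\pi(z))-\eta\|x-z\|\big\}\in[0,\rg(y)].
\]
This function is convex in $y$ and nonincreasing in $\eta$. It is Borel, since it differs from $y\cdot\pi(x)$ by a Lipschitz function. By Proposition~\ref{prop:rw},
\begin{equation}\label{eq:short}
 \W^*-\RW(\pi)=\inf_{\eta\ge m(\pi)}F(\pi,\eta),\qquad
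 F(\pi,\eta)=\big(\W^*-\W(\pi)\big)+\E[\ell_{\pi,\eta}]+\eta\eps .
\end{equation}
All three terms of $F$ are nonnegative. For a deterministic policy we also write
\[
 D_\tau(x)=\inf\{\|x-z\|:z\in\X,\ \tau(z)\ne\tau(x)\}.
\]

\subsection{Proofs for Section~\ref{sec:opt}}\label{ax:opt}

We begin with duality for partial transport. The reduction by an added point is standard \citep[see, e.g.,][]{CM2010}.

\begin{lemma}\label{lem:kant}
$T(g;\rho_+,\rho_-)$ is the minimum of $\int u\,d\rho_++\int v\,d\rho_-$ over potentials for $g$.
\end{lemma}

\begin{proof}
Integrating $u+v\ge g$ against $\gamma$ shows that any potentials cost at least $T$.

For the converse we use \citet[Theorem~5.10(i)]{Villani}. For bounded upper semicontinuous $g$ and finite measures of equal mass on Polish spaces, it says that the maximum of $\int g$ over couplings equals the infimal cost of bounded continuous $(u,v)$ with $u+v\ge g$. Add an isolated point $*$ to $S$, and set $g=0$ if either argument is $*$. Put $\rho_\pm'=\rho_\pm+(\rho_\mp(S)+1)\delta_*$. Any coupling of $\rho_+'$ and $\rho_-'$ restricts to an admissible $\gamma$, so the infimal cost for $\rho'_\pm$ is at most $T$.

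Let $(u,v)$ be feasible on the enlarged space, so that $u(*)+v(*)\ge0$. Then $u+v(*)$ and $v+u(*)$ are nonnegative on $S$ and are potentials for $g$. Their cost is
\[
 \int u\,d\rho_+'+\int v\,d\rho_-'-u(*)-v(*) .
\]
Hence the infimum over potentials is $T$.

To see that it is attained, truncate a minimizing sequence at $1$. By weak compactness in $L^2(\rho_+)\times L^2(\rho_-)$ and Mazur's lemma, there is a minimizing sequence of convex combinations that converges almost everywhere. Its pointwise upper limits are Borel, satisfy the constraint everywhere, and cost $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solve}]
\underline{Part 1.} Fix $\eta\ge1$. The expectation in (\ref{eq:AC}) equals $\E[\max\{Y_0,Y_1\}]-N(\tau,\eta)$, where
\begin{align*}
 N(\tau,\eta)&=\E\big[(\Delta-\eta h_0(X;\tau))_++(-\Delta-\eta h_1(X;\tau))_+\big]\\
 &=\lambda_+\{(x,a):a>\eta h_0(x;\tau)\}+\lambda_-\{(x',b):b>\eta h_1(x';\tau)\}.
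\end{align*}
The last line is unchanged if the inequalities are made weak.

Given $\tau$, the functions $\I[a\ge\eta h_0(x;\tau)]$ and $\I[b\ge\eta h_1(x';\tau)]$ are potentials for $g^D_\eta$. Indeed, suppose both vanish while $\eta\|x-x'\|\le a+b$. Then the segment from $x$ to $x'$ contains a point $z$ with $\|z-x\|\le a/\eta<h_0(x;\tau)$ and $\|z-x'\|\le b/\eta<h_1(x';\tau)$. This point is both treated and untreated, a contradiction. Hence $N(\tau,\eta)\ge T:=T(g^D_\eta;\lambda_+,\lambda_-)$.

Conversely, take optimal potentials and let $\tau_s$ treat the relatively open set $C_s$. If $u(x,a)<s$, then $\eta h_0(x;\tau_s)\ge a$. If $v(x',b)\le1-s$, then $\eta\|x-x'\|>a+b$ whenever $u(x,a)<s$, so $\eta h_1(x';\tau_s)\ge b$. Therefore
\[
 T\le N(\tau_s,\eta)\le\lambda_+\{u\ge s\}+\lambda_-\{v>1-s\}.
\]
The right side integrates over $s\in(0,1)$ to at most $T$, so equality holds for almost every $s$.

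Finally, each $N(\tau,\cdot)$ is $\E|\Delta|$-Lipschitz on $[1,\infty)$, since only individuals whose relevant distance is below $|\Delta|$ contribute. So $\eta\eps+T$ is continuous in $\eta$. It also tends to infinity, and hence has a minimum.

\medskip
\underline{Part 2.} The constraint $\eta\ge m(\pi)$ says that $\eta\ge1/2$ and $\alpha\le\pi\le1-\alpha$, where $\alpha=\alpha_\eta$. For such $\pi$ define
\[
 u_\pi(x,a)=\sup_z\Big\{1-\alpha-\pi(z)-\frac{\eta\|x-z\|}a\Big\},\qquad
 v_\pi(x',b)=\sup_z\Big\{\pi(z)-\alpha-\frac{\eta\|x'-z\|}b\Big\}.
\]
Both functions are nonnegative and lower semicontinuous. Using a common $z\in\{x,x'\}$ in the two suprema shows that they are potentials for $g^R_\eta$. The infimum in (\ref{eq:rw}) equals $Y_1-a\alpha-a\,u_\pi(X,a)$ if $\Delta=a>0$. It equals $Y_0-b\alpha-b\,v_\pi(X,b)$ if $\Delta=-b<0$, and $Y_0$ if $\Delta=0$. Its expectation is thus
\begin{equation}\label{eq:randvalue}
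 \E[\max\{Y_0,Y_1\}]-\alpha\E|\Delta|-\int u_\pi\,d\nu_+-\int v_\pi\,d\nu_- ,
\end{equation}
and the two integrals sum to at least $T(g^R_\eta;\nu_+,\nu_-)$.

Conversely, take optimal potentials $(u,v)$ and define $\pi$ by (\ref{eq:pistar}). It is lower semicontinuous, with values in $[\alpha,1-\alpha]$. The definition gives $u_\pi\le u$ directly. For any $(x,a)$, $(x',b)$ and $z$, the triangle inequality gives
\[
 1-2\alpha-u(x,a)-\frac{\eta\|z-x\|}a-\frac{\eta\|z-x'\|}b\le g^R_\eta-u(x,a)\le v(x',b).
\]
Together with $v\ge0$, this yields $v_\pi\le v$. So for this policy the integrals in (\ref{eq:randvalue}) sum to exactly $T(g^R_\eta;\nu_+,\nu_-)$.

The minimum over $\eta$ exists as in part~1, because $g^R_\eta$ is $4$-Lipschitz in $\eta\ge1/2$ uniformly in its arguments.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:consistent}]
By (\ref{eq:rw}), $\RW(\pi)-\E[Y_0]$ is the supremum over $\eta\ge m(\pi)$ of
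\[
 \E\Big[\inf_z\{\Delta\pi(z)+\eta\|X-z\|\}\Big]-\eta\eps .
\]
Since $0\le\ell_{\pi,\eta}\le|\Delta|$, we may restrict to $\eta\le1+\E|\Delta|/\eps$, and likewise in the sample. The integrand is $1$-Lipschitz in $\Delta$ and $\eta$-Lipschitz in $X$. Uniformly in $\pi$, the sample and population criteria therefore differ by at most $O_p(1)$ times the Wasserstein distance between the empirical law of $(X_i,\hat\Delta_i)$ and the law of $(X,\Delta)$. This distance is $o_p(1)$, by the assumption on $\hat\Delta_i$ and the convergence of empirical measures under a first moment.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
\underline{Part 1.} Write $\Lambda(\pi)=\max\{m(\pi),B\,\mathrm{Lip}(\pi)\}$. If $\Lambda(\pi)$ is finite, then $\ell_{\pi,\Lambda(\pi)}=0$ almost surely. Hence $\RW(\pi)\ge\W(\pi)-\eps\Lambda(\pi)$ for all $\pi$.

Now let $(\pi,\eta)$ attain $V_R$ in (\ref{eq:rw}), as constructed above, and put
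\[
 \pi^-(x)=\inf_z\{\pi(z)+\eta\|x-z\|/B\}\le\pi(x).
\]
This policy is $(\eta/B)$-Lipschitz with values between $\inf\pi$ and $\sup\pi$, so $\Lambda(\pi^-)\le\eta$. If $\Delta=B$, the infimum in (\ref{eq:rw}) equals $Y_0+\Delta\pi^-(X)$. If $\Delta\in\{0,-B\}$, it is at most $Y_0+\Delta\pi(X)\le Y_0+\Delta\pi^-(X)$. So $V_R\le\W(\pi^-)-\eps\Lambda(\pi^-)$. This proves (\ref{eq:binary}) and shows that its maximizers are optimal. The objective in (\ref{eq:binary}) is the same in observationally equivalent populations.

\medskip
\underline{Part 2.} Let $\X=[0,r]$ and let $X$ be uniform on $\{0,r\}$. We construct observationally equivalent populations $P'$ and $P''$.

If $K=2$, choose $y_1<y_2<y_3$ in $\Y$. Set $B=y_3-y_1$ and $b=\max\{y_2-y_1,y_3-y_2\}$. At $X=r$, let $Y_0$ be uniform on $\{y_1,y_2\}$ and $Y_1$ uniform on $\{y_2,y_3\}$. At $X=0$, exchange the two. Given $X$, the outcomes have the same rank under $P'$ and opposite ranks under $P''$.

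If $K\ge3$, choose $y_1<y_3$ in $\Y$. Set $B=y_3-y_1$ and $b=B/2$. Let $Y_1=y_3$ at $X=r$ and $Y_1=y_1$ at $X=0$. Let $Y_0$ be uniform on $\{y_1,y_3\}$ and independent of $X$. For $k\ge2$, let $Y_k=y_1+y_3-Y_0$ under $P'$ and $Y_k=Y_0$ under $P''$.

In either case $B/2\le b<B$. Fix $\theta$ with $1/4<\theta<B/(4b)$, let $r\le b$, and set $\eps=\theta r$. Write $w=\E[Y_0]$ and $G(\pi)=B(\pi_1(r)-\pi_1(0))$. In both populations $\W(\pi)=w+G(\pi)/4$.

Consider the policy with $\pi_1(x)=x/r$ that gives the remaining probability to treatment $0$ if $K=2$, and splits it equally between treatments $0$ and $2$ otherwise. Under $P'$ the map $z\mapsto Y\cdot\pi(z)$ is $(b/r)$-Lipschitz. Taking $\eta=b/r$ gives $V_R(P')\ge w+c_1$, where $c_1=B/4-\theta b>0$. In particular, any policy that is optimal for $P'$ has $G(\pi)\ge4c_1$.

Under $P''$, half of the population has $|Y_1-Y_0|=B$. Nature can afford to move a mass $\theta<1/2$ of these individuals to the opposite endpoint, and each of them then loses $G(\pi)$. Hence
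\[
 \RW(\pi;P'')\le w+\min\{G(\pi)/4,\ (1/4-\theta)G(\pi)\}\le w ,
\]
so the optimal values differ. A policy that is optimal for $P'$ has $\RW(\pi;P'')\le w-(4\theta-1)c_1$. For small $r$ this is below the guarantee $w-\eps$ from always assigning treatment $0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:value}}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
\underline{Part 1.} Take $(\pi,\eta)$ with $\eta\ge m(\pi)$ and $F(\pi,\eta)=L_R$. Then $\eta\ge1/2$ and $0<\eta\eps\le L_R$. Let $\tau_s=\I[\pi>s]$ for $s\in(0,1)$, so that $\int_0^1\W(\tau_s)\,ds=\W(\pi)$. The distances $h_k(x;\tau_s)$ are monotone in $s$ and continuous in $x$, hence jointly measurable.

Fix $\theta\ge2$ and $(x,y)$ with $a=y_1-y_0>0$, and write $\ell=\ell_{\pi,\eta}(x,y)$. If $s\ge\pi(x)$, then $\ell_{\tau_s,\theta\eta}(x,y)=0$. Suppose instead that $t=\pi(x)-s>0$. Every $z$ with $\tau_s(z)=0$ satisfies $\eta\|x-z\|\ge at-\ell$, by the definition of $\ell$. Thus
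\[
 \ell_{\tau_s,\theta\eta}(x,y)=\big(a-\theta\eta h_0(x;\tau_s)\big)_+\le\big(a-\theta(at-\ell)_+\big)_+ .
\]
The right side integrates over $t>0$ to $\ell+a/(2\theta)$. The case $y_1<y_0$ is symmetric, with $t=s-\pi(x)$, and the case $y_1=y_0$ is trivial. Since $\theta\eta\ge1$,
\[
 L_D\le\int_0^1F(\tau_s,\theta\eta)\,ds\le L_R+(\theta-1)\eta\eps+\frac{\E|\Delta|}{2\theta}\le\theta L_R+\frac{\E|\Delta|}{2\theta}.
\]
If $\E|\Delta|\ge8L_R$, take $\theta=(\E|\Delta|/(2L_R))^{1/2}$. Otherwise take $\theta=2$.

\medskip
\underline{Part 2.} Let $q=\sqrt{2\eps}\le1/4$. With probability $q$ each, let $(X,Y_0,Y_1)$ equal $(0,1,0)$ or $(1,0,1)$. With probability $1-2q$, let $X$ be uniform on $[0,1]$, let $Y_0$ be an independent fair coin, and let $Y_1=1-Y_0$. The policy $\pi(x)=x$ has $F(\pi,1)=\eps$, so $L_R\le\eps$.

Let $\tau$ be deterministic. If $\tau(0)=1$ or $\tau(1)=0$, then $\W^*-\W(\tau)\ge q$. Otherwise some $z_0\in[0,1]$ lies in the closure of both treatment regions. Then $\ell_{\tau,\eta}\ge(1-\eta|X-z_0|)_+$ for everyone who receives their better treatment. This group includes both atoms and, at each $x$, half of the remaining individuals. Put $e_0=(1-\eta z_0)_+$ and $e_1=(1-\eta(1-z_0))_+$. For $\eta\ge1/(4q)$,
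\[
 \E[\ell_{\tau,\eta}]\ge\frac{1-2q}2\cdot\frac{2-e_0^2-e_1^2}{2\eta}+q(e_0+e_1)\ge\frac{1-2q}{2\eta},
\]
and so $F(\tau,\eta)\ge\sqrt{2\eps(1-2q)}$. For smaller $\eta$, monotonicity gives $\E[\ell_{\tau,\eta}]\ge2q(1-2q)\ge q$. Since $q\ge\sqrt{2\eps(1-2q)}$, the claim follows.

For Remark~\ref{rmk:det}, replace $Y_1=1-Y_0$ by $Y_1=Y_0$ in the uniform component. Then $\tau=\I[x>1/2]$ has $F(\tau,2)=2\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Let $|\Delta|\le B$ and $w=\eps^{1/3}$. The stated policy has
\[
 \W^*-\W(\pi)\le w\,P(0<\delta(X)<w)\le Cw^2 ,
\]
and $\ell_{\pi,\eta}=0$ for $\eta=\max\{1,B\,\mathrm{Lip}(\delta)/w\}$. The upper bound follows from (\ref{eq:short}).

For the lower bound, the constants $c_j>0$ below do not depend on $\tau$, $\eta$ or $\eps$. By (i), the convex set $\X$ is the closure of its interior. So there are a ball $O$ and a vector $v$ with $O,\,O+v\subset\X$, such that $\delta\le-c_1$ on $O$ and $\delta\ge c_1$ on $O+v$. Let
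\[
 O_\tau=\{x\in O:\tau(x)=0,\ \tau(x+v)=1\}.
\]
If $O_\tau$ has at most half the volume of $O$, then $\W^*-\W(\tau)\ge c_2$.

Otherwise, by Fubini's theorem, the lines parallel to $v$ that meet $O_\tau$ in positive length have cross-sectional measure at least $c_3$. (If $d=1$, there is one such line.) Each contains a segment $[x,x+v]\subset\X$ whose endpoints are treated differently, and hence a point in the closure of both regions. On that segment, $\{D_\tau\le t\}$ has length at least $\min\{t,\|v\|/2\}$. By (i), it follows that $P(D_\tau(X)\le t)\ge c_4\min\{t,1\}$ for all $t>0$. By (iii), for $\eta\ge1$,
\[
 \E[\ell_{\tau,\eta}]\ge\frac{c^2}2\,P\Big(D_\tau(X)\le\frac c{2\eta}\Big)\ge\frac{c_5}\eta .
\]
Hence $F(\tau,\eta)\ge\min\{c_2,2\sqrt{c_5\eps}\}$ in all cases.
\end{proof}

We need two lemmas before proving Proposition~\ref{prop:many}. The first smooths an arbitrary policy using only nearby values, at a cost that does not depend on $d$. The second rounds the result. Let $\mathbb B(x,t)=\{z\in\X:\|z-x\|\le t\}$, and let $H_r(x)$ be the closed convex hull of $\pi(\mathbb B(x,r))$. For a policy $p$, write $\overline p_k(x,t)$ and $\underline p_k(x,t)$ for the supremum and infimum of $p_k$ on $\mathbb B(x,t)$, and set
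\[
 \omega_p(x,t)=\sum_k\big(\overline p_k(x,t)-\underline p_k(x,t)\big).
\]

\begin{lemma}\label{lem:smooth}
For every policy $\pi$ and $r>0$ there is a continuous policy $p$ such that $p(x)\in H_r(x)$ and $\min\{1,\omega_p(x,t)\}\le114\,\kappa t/r$ for all $x\in\X$ and $t>0$.
\end{lemma}

\begin{proof}
Suppose $\Phi:\X\times[0,1]^K\to\R$ satisfies
\begin{equation}\label{eq:local}
 \Phi(x,u')-\Phi(x,u)\le\sup_{z\in\mathbb B(x,r)}(u'-u)\cdot\pi(z)\qquad\text{for all }x,u,u' .
\end{equation}
Then $\Phi(x,\cdot)$ is Lipschitz, hence differentiable almost everywhere. At interior points of differentiability, (\ref{eq:local}) and the separating hyperplane theorem give $\nabla_u\Phi(x,u)\in H_r(x)$. So if $U$ has a density on $[0,1]^K$, then
\[
 p(x):=\E[\nabla_u\Phi(x,U)]\in H_r(x).
\]
It remains to choose $\Phi$ and $U$ and to bound $\omega_p$. The bound implies that $p$ is continuous.

\medskip
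\underline{Case 1: general norm.} Let
\[
 \Phi(x,u)=\sup_{z\in\X}\{u\cdot\pi(z)-\|x-z\|/r\}.
\]
Since $u\cdot\pi\in[0,1]$, the supremum may be restricted to $\mathbb B(x,r)$, which gives (\ref{eq:local}). Let $U$ be uniform. Integrating over $u_k$ shows that $p_k(x)$ is the expected difference between the values of $\Phi(x,U)$ with $U_k$ set to $1$ and to $0$. As $\Phi$ is $(1/r)$-Lipschitz in $x$, each $p_k$ is $(2/r)$-Lipschitz. Hence $\omega_p(x,t)\le4Kt/r$.

\medskip
\underline{Case 2: inner product norm.} Extend $\pi$ to $\R^d$ by composing it with the projection onto $\X$. Put $s=r/3$ and, for $w,x\in\R^d$,
\[
 \phi_u(w)=\sup_{z\in\R^d}\Big\{u\cdot\pi(z)-\frac{\|w-z\|^2}{2s^2}\Big\},\qquad
 \Phi(x,u)=\inf_{w\in\R^d}\Big\{\phi_u(w)+\frac{\|x-w\|^2}{s^2}\Big\}.
\]
Both functions take values in $[0,1]$. For every $u$ we may therefore restrict to $\|w-z\|\le\sqrt2s$ and $\|x-w\|\le s$. Since the projection is $1$-Lipschitz, (\ref{eq:local}) holds for $x\in\X$.

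As a function of $x$, $\Phi-\|x\|^2/s^2$ is an infimum of affine functions, so it is concave. Also
\[
 \Phi(x,u)+\frac{\|x\|^2}{s^2}=\inf_w\Big\{\Big(\phi_u(w)+\frac{\|w\|^2}{2s^2}\Big)+\frac{\|2x-w\|^2}{2s^2}\Big\}.
\]
The term in parentheses is a supremum of affine functions of $w$. So the expression in braces is jointly convex, and its infimum over $w$ is convex in $x$. Together these facts show that $\Phi(\cdot,u)$ is differentiable, with a gradient $G(x,u)$ that satisfies
\begin{equation}\label{eq:taylor}
 |\Phi(x+h,u)-\Phi(x,u)-\langle G(x,u),h\rangle|\le\|h\|^2/s^2 .
\end{equation}
Taking $h$ of length $s$ in the direction of $G$ gives $\|G\|\le2/s$.

Let the coordinates of $U$ be independent with density $f(a)=30a^2(1-a)^2$, and put $\xi_k=-f'(U_k)/f(U_k)$. The $\xi_k$ are independent with mean zero and variance $120\int_0^1(1-2a)^2\,da=40$. Integration by parts gives $p_k(x)=\E[\xi_k\Phi(x,U)]$. By Bessel's inequality, applied to each coordinate of $G$ in an orthonormal basis,
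\[
 \sum_k\big\|\E[\xi_kG(x,U)]\big\|^2\le40\,\E\|G(x,U)\|^2\le160/s^2 .
\]
By (\ref{eq:taylor}), for $z\in\mathbb B(x,t)$,
\[
 |p_k(z)-p_k(x)|\le t\,\big\|\E[\xi_kG(x,U)]\big\|+\sqrt{40}\,t^2/s^2 .
\]
Put $q=\sqrt K\,t/s$. Summing over $k$ and using the Cauchy--Schwarz inequality gives
\[
 \omega_p(x,t)\le2\sqrt{160}\,q+2\sqrt{40}\,q^2 .
\]
This is at most $38q$ when $q\le1$. So $\min\{1,\omega_p(x,t)\}\le38q=114\sqrt K\,t/r$ for all $t$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $p$ be as in Lemma~\ref{lem:smooth}. There are a randomly drawn deterministic policy $\tau$ and a random function $0\le\underline D\le D_\tau$, both jointly measurable in $x$ and the randomness, such that for all $x\in\X$ and $t>0$,
\[
 \E[\tau(x)]=p(x),\qquad \Pr(\underline D(x)<t)\le114\,\kappa t/r .
\]
\end{lemma}

\begin{proof}
Following \cite{KleinbergTardos2002}, draw $(k_j,s_j)_{j\ge1}$ independently and uniformly from $\{0,\dots,K-1\}\times[0,1]$. Assign to $x$ the treatment $k_j$ for the first $j$ with $s_j<p_{k_j}(x)$. Almost surely every $k$ is at some point drawn with $s_j<1/K$, so this defines a Borel policy on all of $\X$. Treatment $k$ is assigned to $x$ with probability $p_k(x)$.

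Let $E_{x,t}$ be the event that the first $j$ with $s_j<\overline p_{k_j}(x,t)$ also has $s_j<\underline p_{k_j}(x,t)$. On this event $\tau$ is constant on $\mathbb B(x,t)$. The event fails with probability
\[
 \frac{\omega_p(x,t)}{\sum_k\overline p_k(x,t)}\le\min\{1,\omega_p(x,t)\}.
\]
Let $\underline D(x)$ be the supremum of the rational $t>0$ for which $E_{x,t}$ occurs, or $0$ if there are none. It is jointly measurable because $p$ is continuous. The probability bound holds for rational $t$, and then for all $t$ by monotonicity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Let $\mu(x)=\E_P[Y|X=x]$. Both $\W$ and $\W^*$ are the same under $P$ and $\bar P$. Since $\ell_{\pi,\eta}$ is convex in $y$, Jensen's inequality and (\ref{eq:short}) give $L_R(\bar P)\le L_R(P)$. It remains to prove the last inequality. If $\sigma=0$ then $L_D(P)=\eps$, so assume $\sigma>0$.

Fix any $\pi$ and $\eta\ge m(\pi)$, and let $l$ be the value of $F(\pi,\eta)$ under $\bar P$. Then $0<\eta\le l/\eps$. For $r>0$, take $p$, $\tau$ and $\underline D$ from Lemmas~\ref{lem:smooth} and~\ref{lem:round}, with $\tau$ independent of $(X,Y)$. For $z\in\mathbb B(x,r)$,
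\[
 \mu(x)\cdot\pi(z)\ge\mu(x)\cdot\pi(x)-\ell_{\pi,\eta}(x,\mu(x))-\eta r .
\]
Since $p(x)\in H_r(x)$, the same holds with $p(x)$ in place of $\pi(z)$. Writing $\E_\tau$ for the average over $\tau$, we obtain
\[
 \W^*-\E_\tau[\W(\tau)]=\W^*-\W(p)\le l+lr/\eps .
\]
Next, for $\eta'\ge1$ we have $\ell_{\tau,\eta'}(x,y)\le(\rg(y)-\eta'\underline D(x))_+$, and
\[
 \E_\tau\big[(\rg(y)-\eta'\underline D(x))_+\big]=\int_0^{\rg(y)}\Pr\big(\underline D(x)<t/\eta'\big)\,dt\le\frac{57\kappa\,\rg(y)^2}{\eta'r}.
\]
Apply (\ref{eq:short}) under $P$ to each realization of $\tau$, and average. This gives
\[
 L_D(P)\le l+\frac{lr}\eps+\frac{57\kappa\sigma^2}{\eta'r}+\eta'\eps .
\]
Put $q=(57\kappa\sigma^2l)^{1/3}$, $r=q\eps/l$ and $\eta'=1+q/\eps$. The right side is then at most $\eps+l+3q$, and $3\cdot57^{1/3}<12$. Taking the infimum over $(\pi,\eta)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
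\underline{The population.} Let $d=\lfloor(K+1)/4\rfloor$, so that $d\ge K/8$. Let $\beta=d^{1/p}$, so that $(\beta/d)\|h\|_1\le\|h\|$ for all $h\in\R^d$. Set
\[
 r=\min\{1/2,(\beta\eps)^{1/3}\},\qquad w=r/\beta ,
\]
and let $X$ be uniform on $\X=[-w,w]^d$.

Treatments are arranged in groups $g=(j,s)$, with $1\le j\le d$ and $s=\pm1$. Put
\[
 \mu_g(x)=\beta\min\{sx_j,0\}\in[-r,0].
\]
Each group other than $(1,-1)$ has two treatments, with outcomes $\mu_g(X)+\zeta_g$ and $\mu_g(X)-\zeta_g$. Here the $\zeta_g$ are independent uniform signs, independent of $X$. This uses $4d-2\le K-1$ treatments. The remaining treatments form group $(1,-1)$ and have outcome $\mu_{(1,-1)}(X)$. Then $\W^*=0$ and $\sigma\le5/2$.

\medskip
\underline{A randomized policy.} At $z$, draw $j$ uniformly. Set $s=1$ if $z_j\ge0$ and $s=-1$ otherwise, and draw a treatment uniformly from group $(j,s)$. The signs $\zeta_g$ cancel, so
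\[
 Y\cdot\pi(z)\ge-(\beta/d)\|X-z\|_1\ge-\|X-z\| .
\]
Taking $\eta=1$ in (\ref{eq:rw}) gives $L_R\le\eps$.

\medskip
\underline{Deterministic policies.} Fix $\tau$, and let $A_g$ be the region assigned to group $g$. For $x\in A_g$, let $D(x)$ be the distance from $x$ to $\X\setminus A_g$. We claim that for $0<t\le2w$,
\begin{equation}\label{eq:iso}
 1\le\frac4r\big(\W^*-\W(\tau)\big)+\frac{2w}t\,P(D(X)\le t).
\end{equation}
Fix $g=(j,s)$ and a segment $I$ that crosses the cube parallel to axis $j$. Let $P_I$ be the uniform distribution on $I$. It suffices to show that
\begin{equation}\label{eq:line}
 P_I(A_g)\le\frac4r\int_{A_g}(-\mu_g)\,dP_I+\frac{2w}t\,P_I(A_g\cap\{D\le t\}),
\end{equation}
because averaging over $I$ and summing over $g$ then gives (\ref{eq:iso}).

If $I\subseteq A_g$, the first term on the right of (\ref{eq:line}) equals $1$. Otherwise the distance to $\X\setminus A_g$ is a $1$-Lipschitz function on $I$ that vanishes somewhere. If it never exceeds $t$, the second term is at least $P_I(A_g)$. If it does exceed $t$, then it lies in $(0,t)$ on an interval of length at least $t$. That interval is contained in $A_g$, so the second term is at least $1$. This proves the claim.

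By (\ref{eq:iso}), either $\W^*-\W(\tau)\ge r/8$, or
\begin{equation}\label{eq:near}
 P(D(X)\le t)\ge\min\{1/2,\ t/(4w)\}\qquad\text{for all }t>0 .
\end{equation}
Suppose (\ref{eq:near}) holds. For two treatments in different groups, the noise term of the first exceeds that of the second by at least $1$ with probability at least $1/4$. Their conditional means differ by at most $r\le1/2$. Since $\ell_{\tau,\eta}\ge0$, it follows that
\[
 \E[\ell_{\tau,\eta}|X=x]\ge\tfrac14\big(\tfrac12-\eta D(x)\big).
\]
Using (\ref{eq:near}) with $t=1/(4\eta)$,
\[
 F(\tau,\eta)\ge\min\Big\{\frac1{32},\frac1{256\,\eta w}\Big\}+\eta\eps\ge\min\Big\{\frac1{32},\frac18\sqrt{\frac\eps w}\Big\}.
\]
Now $\eps/w=\beta\eps/r\ge r^2$ and $r\le1/2$, so $F(\tau,\eta)\ge r/16$ in both cases. Since $\beta\ge K^{1/p}/8$, we have $r\ge\frac12\min\{1,(K^{1/p}\eps)^{1/3}\}$. This proves part~1.

\medskip
\underline{Two treatments.} Take $d=\beta=1$ above, and keep only $Y_0=\mu_{(1,-1)}(X)$ and $Y_1=\mu_{(1,1)}(X)+\zeta_{(1,1)}$. First-best welfare is still zero and there are fewer policies, so $L_D(P)\ge r/16$. Under $\bar P$, the policy $\tau(z)=\I[z\ge0]$ gives an individual moved from $X$ to $z$ an outcome of at least $-|X-z|$. Taking $\eta=1$ in (\ref{eq:rw}) gives $L_D(\bar P)\le\eps$. This proves part~2.
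\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Adjaho and Christensen(2022)]{AC}
Adjaho, C. and T. Christensen (2022). Externally valid policy choice. arXiv:2205.05561, version dated November 25, 2026.

\bibitem[Bhagoji et~al.(2019)]{BCM2019}
Bhagoji, A.~N., D. Cullina, and P. Mittal (2019). Lower bounds on adversarial robustness from optimal transport. In \emph{Advances in Neural Information Processing Systems 32}.

\bibitem[Caffarelli and McCann(2010)]{CM2010}
Caffarelli, L.~A. and R.~J. McCann (2010). Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems. \emph{Annals of Mathematics 171}, 673--730.

\bibitem[Chen and Xie(2025)]{ChenXie2025}
Chen, S. and W. Xie (2025). Distributionally robust universal classification: Bypassing the curse of dimensionality. Preprint.

\bibitem[Delage et~al.(2019)]{DKW2019}
Delage, E., D. Kuhn, and W. Wiesemann (2019). ``Dice''-sion-making under uncertainty: When can a random decision reduce risk? \emph{Management Science 65}, 3282--3301.

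\bibitem[Fan et~al.(2023)]{FPX2023}
Fan, Y., H. Park, and G. Xu (2023). Quantifying distributional model risk in marginal problems via optimal transport. arXiv:2307.00779.

\bibitem[Gao and Kleywegt(2023)]{GK2023}
Gao, R. and A. Kleywegt (2023). Distributionally robust stochastic optimization with Wasserstein distance. \emph{Mathematics of Operations Research 48}, 603--655.

\bibitem[Garc\'ia~Trillos and Garc\'ia~Trillos(2025)]{GG2025}
Garc\'ia Trillos, C.~A. and N. Garc\'ia Trillos (2025). Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969.

\bibitem[Garc\'ia~Trillos et~al.(2023)]{GJK2023}
Garc\'ia Trillos, N., M. Jacobs, and J. Kim (2023). The multimarginal optimal transport formulation of adversarial multiclass classification. \emph{Journal of Machine Learning Research 24}.

\bibitem[Gnecco~Heredia et~al.(2023)]{Gnecco2023}
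Gnecco Heredia, L., M.~S. Pydi, L. Meunier, B. Negrevergne, and Y. Chevaleyre (2023). On the role of randomization in adversarially robust classification. In \emph{Advances in Neural Information Processing Systems 36}.

\bibitem[Kalai and Vempala(2005)]{KV2005}
Kalai, A. and S. Vempala (2005). Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences 71}, 291--307.

\bibitem[Kido(2022)]{Kido2022}
Kido, D. (2022). Distributionally robust policy learning with Wasserstein distance. arXiv:2205.04637.

\bibitem[Kitagawa and Tetenov(2018)]{KT2018}
Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica 86}, 591--616.

\bibitem[Kleinberg and Tardos(2002)]{KleinbergTardos2002}
Kleinberg, J. and \'E. Tardos (2002). Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{Journal of the ACM 49}, 616--639.

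\bibitem[Lasry and Lions(1986)]{LasryLions1986}
Lasry, J.-M. and P.-L. Lions (1986). A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics 55}, 257--266.

\bibitem[Luong et~al.(2026)]{Luong2026}
Luong, K., T. Nguyen, H. Ta, T.~Q. Dam, and H.~T. Tran (2026). Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits. arXiv:2611.38654.

\bibitem[Mandal(2026)]{Mandal2026}
Mandal, D. (2026). Distributionally-robust policy learning with observational data. arXiv:2610.25591.

\bibitem[Manski(2004)]{Manski2004}
Manski, C.~F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica 72}, 1221--1246.

\bibitem[Manski(2009)]{Manski2009}
Manski, C.~F. (2009). Diversified treatment under ambiguity. \emph{International Economic Review 50}, 1013--1041.

\bibitem[Mirzakhani and Vondr\'ak(2015)]{MV2015}
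Mirzakhani, M. and J. Vondr\'ak (2015). Sperner's colorings, hypergraph labeling problems and fair division. In \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Mohajerin~Esfahani and Kuhn(2018)]{MEK2018}
Mohajerin Esfahani, P. and D. Kuhn (2018). Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. \emph{Mathematical Programming 171}, 115--166.

\bibitem[Pydi and Jog(2020)]{PydiJog2020}
Pydi, M.~S. and V. Jog (2020). Adversarial risk via optimal transport and optimal couplings. In \emph{Proceedings of the 37th International Conference on Machine Learning}.

\bibitem[Sellke(2020)]{Sellke2020}
Sellke, M. (2020). Chasing convex bodies optimally. In \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Villani(2009)]{Villani}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

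\bibitem[Xie et~al.(2021)]{XGX2021}
Xie, L., R. Gao, and Y. Xie (2021). Robust hypothesis testing with Wasserstein uncertainty sets. arXiv:2105.14348.

\end{thebibliography}

\end{document}
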